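\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Computational Value of Parametric Ambiguity\\ in Distributionally Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

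\begin{document}
\maketitle

\begin{abstract}
We study generalized linear models in which each conditional distribution may be perturbed within a Kullback-Leibler radius $\rho$ and the covariate distribution may be shifted adversarially. We ask what is gained by knowing that the perturbed conditionals remain in the exponential family. Statistically, nothing is gained: the minimax out-of-sample divergence is of order $\rho$ either way. Computationally, the gain can be exponential. For Poisson regression under a Kullback-Leibler shift, the best polynomial-time risk is of order $\rho$ with parametric ambiguity and of order $1/\log(1/\rho)$ without it. This follows from a variational characterization of the optimal polynomial-time risk, which holds for every regular exponential family and involves only the response family and the ambiguity sets. For one-parameter families, robustness to every shift has no computational price exactly when the support is unbounded on both sides or satisfies M\"untz's condition. The upper bounds are unconditional. The lower bounds are unconditional for statistical query estimators. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, they hold for all polynomial-time estimators that tolerate an arbitrarily small fraction of outliers.
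\end{abstract}

\section{Introduction}

A generalized linear model ties a response $Y$ to a covariate $X\in\R^n$ through
\begin{equation}\label{eq:model}
Y\,|\,X=x\ \sim\ f_{w_0x},\qquad f_\theta(\mathrm dy)=\exp\big(\inner{\theta}{y}-\Psi(\theta)\big)\,\nu(\mathrm dy),
\end{equation}
where $w_0\in\R^{p\times n}$ is unknown. We identify the response with its sufficient statistic, so that $Y\in\R^p$. The family is taken to be regular: the natural parameter space $\Theta$ is open and $\nabla^2\Psi\succ0$.

In practice~\eqref{eq:model} holds only approximately at each $x$, and the fitted model is used on covariates whose distribution differs from the training one. These two errors reinforce each other. An estimator that minimizes an average loss may put all of its error on a rare set of covariates, and a shift may make that set common. Distributionally robust optimization (DRO) addresses such failures by optimizing against an ambiguity set of distributions~\cite{hu,duchi}.

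Nguyen, Zhang, Blanchet and Georghiou~\cite{source} designed an ambiguity set for~\eqref{eq:model} that covers both errors. The covariate distribution moves in a Kullback-Leibler (KL) ball, and each conditional distribution moves in a KL ball of its own \emph{while staying in the exponential family}. They obtained a convex reformulation and proved consistency. Their premise is that a robust estimator should profit from knowing the generative model. However, their formula for the worst-case conditional log-loss~\cite[Proposition~3.2]{source} is also the dual formula for the unrestricted KL ball~\cite{hu}. For a given nominal distribution, their estimator is therefore the same whether or not the perturbations are parametric. This leaves open whether any estimator can profit from the restriction, and for which families.

The closest statistical result is due to Amortila, Cao and Krishnamurthy~\cite{amortila}. For regression with uniformly bounded misspecification and a covariate density ratio of at most $K$, they show that least squares can amplify the squared misspecification by a factor $K$. They remove this factor with a nonconvex min-max estimator and raise the question of computation. Amplification in the uniform norm is studied in~\cite{maran}. In other contamination models, extra structure on the perturbations can be exploited efficiently in some cases~\cite{meanshift} and meets a computational barrier in others~\cite{adaptive}.

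\textbf{Contributions.} We determine the best risk that polynomial-time estimators attain from $N=n^\gamma$ samples under this two-level ambiguity. The lower bounds are in the sense of Theorem~\ref{thm:main}\ref{main:lower}.
\begin{itemize}[leftmargin=5mm]
\item We characterize this risk for every regular exponential family, up to constant factors in the risk and in the radius. It is the largest spread that a random natural parameter can have when the response carries no information about its first $\lfloor2\gamma\rfloor$ moments. This quantity does not depend on $n$. It plays for efficient estimators the role that the modulus of continuity~\cite{donoho} plays in minimax theory.
\item We construct one estimator that attains the characterization for all families and for both parametric and nonparametric ambiguity. It needs no moment or independence assumption on the coordinates of the covariate.
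\item We evaluate the characterization. Parametric ambiguity removes the computational price of robustness entirely for Poisson, Gaussian and Gamma regression, partly for binomial and von Mises regression, and not at all for logistic regression. We identify all one-parameter families in which it is removed entirely.
\end{itemize}

\textbf{Technical notations.} We fix compact convex sets $\Theta_0,\Theta_1\subset\Theta$ such that $\Theta_0$ has nonempty interior and lies in the interior of $\Theta_1$. The Euclidean norm is $|\cdot|$, and $[\cdot]$ is the projection onto $\Theta_1$. We set $\mu=\nabla\Psi$, $R=\max_{\Theta_1}|\theta|$ and $B=4\sqrt p\,R$. We write $F(h)=\int h\,\mathrm dF$ and $y^{[J]}=y\min\{1,J/|y|\}$. Positive constants $c,C$ depend only on the family and on $\Theta_0,\Theta_1$. A subscript marks a further dependence, and $\rho\le c$ throughout. Algorithms may be randomized. They use real arithmetic, and may evaluate functions and sample distributions that do not depend on $n$. The proofs appear in the appendix.

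\section{Ambiguity Sets and the Decoy Modulus}\label{sec:setup}

We first describe the two levels of ambiguity. The admissible pairs of a model parameter and an actual conditional distribution form the set
\[
\mc K^{\rm non}_\rho=\big\{(\theta,F):\ \mathrm{dist}(\theta,\Theta_0)\le\sqrt\rho,\ \ \KL(F\parallel f_\theta)\le\rho\big\}
\]
under \emph{nonparametric ambiguity}. Under \emph{parametric ambiguity} they form the subset $\mc K^{\rm par}_\rho$ in which $F=f_{\theta'}$ for some $\theta'\in\Theta$. We write $\mc K_\rho$ when a statement applies to both. The margin $\sqrt\rho$ around $\Theta_0$ only serves to avoid boundary effects.

A \emph{marginal ball} is given by a radius $\eps\ge0$ and a convex function $\varphi:\R_+\to\R\cup\{\infty\}$ with $\varphi(1)=0$ and $\varphi(t)/t\to\infty$ as $t\to\infty$. It defines the worst-case expectation
\[
\mc E[Z]=\sup\big\{\EE[qZ]:\ q\ge0,\ \EE[q]=1,\ \EE[\varphi(q)]\le\eps\big\},\qquad \|Z\|_{\mc E}=\mc E\big[|Z|^2\big]^{1/2}.
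\]
The choice $\varphi(t)=t\log t$ gives the \emph{KL ball}. Together with $\mc K^{\rm par}_\rho$, it has the structure of the ambiguity set in~\cite{source} with a common conditional radius, here centered at the generative model. The constraint $q\le K$ gives the \emph{ratio ball} used in~\cite{amortila}.

An instance consists of a weight $w_0$ and a distribution $\PP$ of $(X,Y)$ with $(w_0X,\PP_{Y|X})\in\mc K_\rho$ almost surely. We also allow a small fraction $\alpha\ge0$ of outliers. The data $(x_i,y_i)_{i\le N}$ are i.i.d.\ from $(1-\alpha)\PP+\alpha\PP'$, where $\PP'$ is any distribution under which $|w_0X|\le B$. An estimator $\wh w$ is judged by its worst-case out-of-sample divergence
\[
\Risk_{n,\alpha}(\wh w)=\sup_{w_0,\PP,\PP'}\ \EE_{\rm data}\ \mc E_{X\sim\PP_X}\big[\KL(f_{w_0X}\parallel f_{[\wh wX]})\big].
\]
For $\gamma>1$ and $N=\lceil n^\gamma\rceil$, the optimal efficient risk is
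\[
\mc R^{\rm poly}_\gamma(\rho)=\lim_{\alpha\downarrow0}\ \inf_{\wh w\text{ polynomial time}}\ \limsup_{n\to\infty}\ \Risk_{n,\alpha}(\wh w).
\]
We define $\mc R^{\rm all}_\gamma(\rho)$ in the same way, with no restriction on the running time. The answer will be expressed through the following object, which involves neither covariates nor algorithms.

\begin{definition}[Decoy and decoy modulus]\label{def:decoy}
Let $\pi$ be a distribution on $\mc K_\rho$. Draw $(\theta,F)\sim\pi$ and then $Y\sim F$. We call $\pi$ a \emph{decoy of degree $j$} if
\[
\EE[q(\theta)\,|\,Y]=\EE[q(\theta)]\quad\text{almost surely, for every polynomial $q$ of degree at most $j$.}
\]
A \emph{mixture of decoys} is a triple $(U,\theta,F)$ in which $U$ takes finitely many values and the law of $(\theta,F)$ given each value is a decoy. With $\bar\theta_U=\EE[\theta\,|\,U]$, the \emph{decoy modulus} is
\[
\omega_j(\rho)=\sup\big\{\|\theta-\bar\theta_U\|_{\mc E}^2:\ (U,\theta,F)\text{ is a mixture of decoys of degree $j$ on }\mc K_\rho\big\}.
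\]
\end{definition}

The response of a decoy may reveal that $\theta$ is far from its mean, but only through moments of order above $j$. This limits how often $\theta$ can be far away.

\begin{lemma}[Moments of a decoy]\label{lem:moment}
We have $\omega_j(\rho)\ge c\rho$. If $m\ge1$ is an integer and $2m-1\le j$, then every decoy of degree $j$ satisfies $\EE|\theta-\EE\theta|^{2m}\le(C\rho)^m$.
\end{lemma}

Our lower bound uses a standard hardness assumption. Let $Q$ be a distribution on $\{\pm1\}^D$ and let $v\in\{\pm1\}^k$. A \emph{$Q$-clause planted at $v$} consists of $D$ distinct uniformly random indices $I_1,\dots,I_D\le k$ and the signs $\lambda_d=\sigma_dv_{I_d}$, where $\sigma\sim Q$. We call $Q$ \emph{$j$-wise uniform} if any $j$ of its coordinates are uniformly distributed.

\begin{conjecture}[{Planted constraint satisfaction~\cite[Conjecture~1.5]{fpv}}]\label{conj}
Let $Q$ be $j$-wise uniform, let $\alpha\in(0,1)$ and $Q^\alpha=(1-\alpha)Q+\alpha\,\mathrm{Unif}$, and let $\gamma<(j+1)/2$. No polynomial-time algorithm, given $O(k^\gamma)$ clauses, distinguishes $Q^\alpha$-clauses planted at $v$ from uniformly random clauses with probability $2/3$ for all $v$ and all large $k$.
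\end{conjecture}

The noise $\alpha$ excludes Gaussian elimination, and it is the reason for the outliers in our model. No conjecture is needed for \emph{statistical query estimators}. These see the data only through polynomially many expectations of $[0,1]$-valued functions, each returned with an adversarial error of at most $1/N$. We can now state the main result.

\begin{theorem}[Characterization of the efficient risk]\label{thm:main}
Let $\gamma>1$ with $2\gamma\notin\mathbb N$, and set $j=\lfloor2\gamma\rfloor$. There is a constant $C_\gamma$ such that, for either type of conditional ambiguity, every marginal ball and every $\rho\le1/C_\gamma$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item\label{main:stat} $c\rho\le\mc R^{\rm all}_\gamma(\rho)\le C\rho$.
\item\label{main:upper} $\mc R^{\rm poly}_\gamma(\rho)\le C\,\omega_j(\rho)$.
\item\label{main:lower} Under Conjecture~\ref{conj}, $\mc R^{\rm poly}_\gamma(\rho)\ge c\,\omega_j(\rho/C_\gamma)$. Unconditionally, every statistical query estimator satisfies $\limsup_n\Risk_{n,0}(\wh w)\ge c\,\omega_j(\rho/C_\gamma)$.
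\end{enumerate}
\end{theorem}

Assertion~\ref{main:stat} is the analogue of the result of~\cite{amortila} in our setting. Sections~\ref{sec:upper} and~\ref{sec:lower} establish the other two assertions, and Section~\ref{sec:values} computes $\omega_j$.

\section{Tractable Estimation}\label{sec:upper}

The nominal distribution of~\cite[Example~2.2]{source} pools observations with identical covariates and fits one natural parameter to each pool. We instead learn the pools from the data. We refine them until, within each pool, the response is uncorrelated with every low power of every linear function of the covariate. Each pool is then nearly a decoy.

Searching over powers of linear functions is a nonconvex problem, so we relax it. For $b\ge1$, consider the linear functionals $\pE$ on polynomials in $v\in\R^n$ of degree at most $2b$ such that
\[
\pE[1]=1,\qquad \pE[g^2]\ge0\quad(\deg g\le b),\qquad \pE\big[(1-\inner v{x_i}^2)g^2\big]\ge0\quad(\deg g<b,\ i\le N).
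\]
Let $\mc Z_b\subseteq[-1,1]^N$ be the set of the vectors $(\pE\inner v{x_i}^b)_{i\le N}$, and let $\mc Z_0=\{(1,\dots,1)\}$. The set $\mc Z_b$ contains $(\inner v{x_i}^b)_{i\le N}$ whenever $\max_i|\inner v{x_i}|\le1$. Linear optimization over it is a semidefinite program of polynomial size. The next lemma shows that the relaxation cannot fit noise.

\begin{lemma}[Complexity of the relaxation]\label{lem:rad}
For all $x_1,\dots,x_N\in\R^n$ with $N\ge3$, and independent uniform signs $\xi_i$,
\[
\EE\sup_{z\in\mc Z_b}\Big|\frac1N\sum_{i=1}^N\xi_iz_i\Big|\le C\Big(\frac{n^{\max\{b,2\}/2}\log N}{N}\Big)^{1/4}.
\]
\end{lemma}

Bounds at the scale $n^{b/2}$ are known for monomials, in tensor completion~\cite{barak} and in the refutation of random and semirandom constraints~\cite{aow,agk,hkm}. Our proof borrows the Cauchy-Schwarz step of these works and the idea of reweighting the certifying matrix from~\cite{hkm}. It applies them to arbitrary real linear forms.

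Fix continuous functions $h_1,h_2,\ldots:\R^p\to[0,1]$ whose integrals determine finite signed measures, for instance rescaled sines and cosines with rational frequencies. For an integer $J$, define
\[
\mc U=\{0,1/J,\dots,1\}^J,\qquad \chi_u(a)=\prod_{l=1}^J\big(1-J|a_l-u_l|\big)_+,\qquad \tau=\frac1{J|\mc U|}.
\]
The functions $\chi_u$, $u\in\mc U$, sum to one on $[0,1]^J$. With $\mc Z=\bigcup_{b\le j}(\mc Z_b\cup-\mc Z_b)$, the estimator has three steps.

\begin{enumerate}[leftmargin=6mm]
\item \emph{Pooling.} Start from $\wh h_i=0\in[0,1]^J$ for all $i$. Maximize
\begin{equation}\label{eq:test}
\frac1N\sum_{i=1}^N\big(h_l(y_i)-\wh h_{il}\big)\,\chi_u(\wh h_i)\,z_i
\end{equation}
over $l\le J$, $u\in\mc U$ and $z\in\mc Z$, to accuracy $\tau$. Stop if the value found is below $\tau$. Otherwise add $\tau\chi_u(\wh h_i)z_i$ to $\wh h_{il}$ for every $i$, clip to $[0,1]$, and repeat.
\item \emph{Nominal parameters.} Let $\bar y_u$ be the average of the $y_i^{[J]}$ with weights $\chi_u(\wh h_i)$. For each nonempty pool, set $\wh\theta_u=\arg\min_{\theta\in\Theta_1}\Psi(\theta)-\inner\theta{\bar y_u}$.
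\item \emph{Robust fit.} Give the pair $(i,u)$ the nominal probability $\chi_u(\wh h_i)/N$. Return a solution $\wh w$, to accuracy $\sqrt\rho$, of the convex DRO problem
\[
\min\big\{\|\wh\theta_u-wx_i\|_{\mc E}:\ |wx_i|\le B\ \ \forall i\big\}.
\]
\end{enumerate}

Step~1 is a smoothed form of multicalibration~\cite{multical}. Multicalibration was expressed through conditional covariances in~\cite{omni} and applied to covariate shift in~\cite{universal}.

\begin{theorem}[Efficient upper bound]\label{thm:upper}
Fix $j\ge1$, $\rho$ and a marginal ball. There are $J$ and $\alpha_0>0$ such that the estimator runs in time $(nN)^{O(j)}$ and, for either type of conditional ambiguity,
\[
\limsup_{n\to\infty}\Risk_{n,\alpha}(\wh w)\le C\,\omega_j(\rho)
\qquad\text{whenever }0\le\alpha\le\alpha_0\ \text{ and }\ \frac{n^{\max\{j,2\}/2}\log N}N\to0 .
\]
\end{theorem}

The estimator is not told whether the ambiguity is parametric. It attains the smaller modulus whenever this is the case.

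\section{Computational Lower Bound}\label{sec:lower}

We now show that every decoy is an obstacle for efficient estimators. Moment matching is a familiar source of hard instances~\cite{dks}, but there the moments must equal those of a reference distribution. A decoy may have arbitrary moments and a continuum of conditional distributions. By Lemma~\ref{lem:moment}, a perturbation of order $\sqrt\rho$ suffices to correct its moments.

\begin{proposition}[Embedding of decoys]\label{prop:embed}
Let $j=\lfloor2\gamma\rfloor$, let $C_\gamma$ be large enough and let $\rho\le1/C_\gamma$. Take a mixture $(U,\theta,F)$ of decoys of degree $j$ on $\mc K_{\rho/C_\gamma}$, and let $Y\sim F$. There are $D>j$, a matrix $M\in\R^{p\times D}$ and a random vector $\sigma\in\{\pm1\}^D$, independent of $Y$ given $(U,\theta,F)$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
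\item Given $(U,Y)$, the vector $\sigma$ is $j$-wise uniform.
\item The parameter $\theta^\sharp=\bar\theta_U+M\sigma$ satisfies $|\theta^\sharp-\theta|\le\sqrt\rho$ and $(\theta^\sharp,F)\in\mc K_\rho$.
\item $|\bar\theta_u+M\sigma'|\le B$ for all $u$ and all $\sigma'\in\{\pm1\}^D$.
\end{enumerate}
\end{proposition}

If a planted clause is used as the covariate, then $\theta^\sharp$ becomes a linear function of the covariate. Predicting it better than a function of $U$ does would reveal information about the planted vector. This gives the lower bound.

\begin{theorem}[Efficient lower bound]\label{thm:lower}
In the setting of Proposition~\ref{prop:embed}, let $N=\lceil n^\gamma\rceil$. Then
\[
\limsup_{n\to\infty}\Risk_{n,\alpha}(\wh w)\ge c\big(\|\theta-\bar\theta_U\|_{\mc E}-\sqrt\rho\big)_+^2
\]
for every statistical query estimator with $\alpha=0$. Under Conjecture~\ref{conj}, the same holds for every polynomial-time estimator and every $\alpha\in(0,1)$.
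\end{theorem}

\section{Parametric versus Nonparametric Ambiguity}\label{sec:values}

It remains to compute the modulus. Let $S$ be the support of $\nu$. We call $S$ a \emph{uniqueness set} if no nonzero finite signed measure with compact support has a Laplace transform that vanishes on $S$. This is so if $S$ has an interior point, by analyticity. It is also so if $S\supseteq\mathbb N^p$, by the Stone-Weierstrass theorem.

\begin{theorem}[Robustness at no computational price]\label{thm:free}
Consider parametric ambiguity and any $j\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If $S$ is a uniqueness set, then $\omega_j(\rho)\le C\rho$ for every marginal ball.
\item If $p=1$, the same bound holds whenever
\begin{equation}\label{eq:muntz}
S\text{ is unbounded above and below}\qquad\text{or}\qquad\sum_{y\in S}\frac1{1+|y|}=\infty .
\end{equation}
If~\eqref{eq:muntz} fails, then for every $\rho\le c_j$ there is a KL ball of finite radius for which $\omega_j(\rho)\ge c$.
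\end{enumerate}
\end{theorem}

In the favorable case we may take $j=1$ in Theorem~\ref{thm:upper}. The minimax order $\rho$ is then attained in polynomial time from $n\log^2n$ samples, however large the fixed shift is. In other cases the price of efficiency is governed by an integer.

\begin{theorem}[Price of efficiency]\label{thm:index}
Let $j\ge2$, and define the index
\[
m=\begin{cases}
\lfloor(j+1)/2\rfloor&\text{for nonparametric ambiguity and any family,}\\
\lfloor(j+s)/2\rfloor&\text{for parametric ambiguity, $p=1$ and $|S|=s+1$,}\\
j&\text{for parametric ambiguity and $\nu$ uniform on the unit circle (von Mises).}
\end{cases}
\]
Fix $K\ge1$ and $\eps>0$. For all sufficiently small $\rho$, the ratio ball and the KL ball satisfy, respectively,
\[
c_jK^{1/m}\rho\le\omega_j(\rho)\le C_jK^{1/m}\rho,\qquad\qquad
\frac{c\,\eps}{m\log(1/\rho)}\le\omega_j(\rho)\le\frac{C\,\eps}{m\log(1/\rho)} .
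\]
\end{theorem}

These orders do not change when $\rho$ is divided by $C_\gamma$. By Theorem~\ref{thm:main}, they are therefore the orders of $\mc R^{\rm poly}_\gamma(\rho)$ under Conjecture~\ref{conj}. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Response family & Parametric & Nonparametric\\
\hline
Poisson, Gaussian (known covariance), Gamma (known shape) & $\infty$ & $\lfloor\gamma+1/2\rfloor$\\
von Mises & $\lfloor2\gamma\rfloor$ & $\lfloor\gamma+1/2\rfloor$\\
Binomial with $s$ trials & $\lfloor\gamma+s/2\rfloor$ & $\lfloor\gamma+1/2\rfloor$\\
Bernoulli & $\lfloor\gamma+1/2\rfloor$ & $\lfloor\gamma+1/2\rfloor$\\
\hline
\end{tabular}
\caption{The index $m$ for $N=n^\gamma$ samples, $2\gamma\notin\mathbb N$. The efficient risk is of order $K^{1/m}\rho$ for the ratio ball and $\eps/(m\log(1/\rho))$ for the KL ball. The entry $\infty$ means order $\rho$ for every ball.}
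\label{tab}
\end{table}

\begin{example}[Poisson regression]
Take a KL ball of radius $\eps$ and any $\gamma>1$ with $2\gamma\notin\mathbb N$. If the counts are Poisson with slightly wrong intensities, the efficient risk is of order $\rho$. If they are only within divergence $\rho$ of the Poisson model, it is of order $\eps/(\gamma\log(1/\rho))$. To reach a risk $\delta$ efficiently, the model must thus be accurate to order $\delta$ in the first case, and to $\exp(-c\eps/(\gamma\delta))$ in the second. Without a limit on the running time, order $\delta$ suffices in both.
\end{example}

\begin{example}[Logistic regression]
Suppose that $s$ conditionally independent binary labels are recorded at each sampled covariate. Their sum is binomial even when the logistic link is wrong, so the ambiguity is automatically parametric. The index is $\lfloor\gamma+s/2\rfloor$. Two more labels per covariate therefore improve the efficient risk as much as multiplying the number of covariates by $n$.
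\end{example}

\begin{remark}[Scope]
The results let $n\to\infty$ with the radii fixed and the natural parameters in a compact set. The integer $J$ comes from a compactness argument, so we give no explicit bound on how large $n$ must be. The statistical query bound shows unconditionally that a gap exists for that class. The exact location of the steps in $\gamma$ rests on Conjecture~\ref{conj}, because our estimator uses individual samples.
\end{remark}

\appendix

\bigskip
\noindent Appendices~\ref{app:setup}--\ref{app:values} contain the proofs, in the order of the sections.

\section{Proofs of Section~\ref{sec:setup}}\label{app:setup}

We begin with some standard facts.

\begin{lemma}[Basic facts]\label{lem:facts}
The following assertions hold.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item\label{f:kl} On $\Theta_1$ we have $c|\theta-\theta'|^2\le\KL(f_{\theta'}\parallel f_\theta)\le C|\theta-\theta'|^2$. If $(\theta,f_{\theta'})\in\mc K^{\rm par}_\rho$, then $\theta,\theta'\in\Theta_1$ and $|\theta-\theta'|\le C\sqrt\rho$.
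\item\label{f:compact} The set $\mc K_\rho$ is compact when distributions carry the weak topology.
\item\label{f:mean} Let $(\theta,F)\in\mc K_\rho$. Then $|F(y^{[J]})-\mu(\theta)|\le C\sqrt\rho$ for $\rho^{-1/2}\le J\le\infty$, and $\KL(F\parallel f_{\theta'})\le C(\rho+|\theta-\theta'|^2)$ for $\theta'\in\Theta_1$.
\item\label{f:E} The value $\mc E[Z]$ depends only on the law of $Z$. The seminorm $\|\cdot\|_{\mc E}$ does not increase under conditional expectations. On laws supported by a fixed bounded interval, $\mc E$ is uniformly continuous in the Wasserstein-1 distance.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
With $\Delta=\theta'-\theta$, we have $\KL(f_{\theta'}\parallel f_\theta)=\int_0^1t\,\Delta^\top\nabla^2\Psi(\theta+t\Delta)\Delta\,\mathrm dt$. This is comparable to $|\Delta|^2$ on $\Theta_1$ and increases along rays from $\theta$, which gives~\ref{f:kl}.

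The bound $F(A)\le(\rho+\log2)/\log(1/f_\theta(A))$ gives tightness, and the divergence is jointly lower semicontinuous. Together with~\ref{f:kl}, this gives~\ref{f:compact}.

For~\ref{f:mean}, let $g=\inner e{y^{[J]}}$ with $|e|=1$. The variable $|Y|$ has a small exponential moment under $f_\theta$, uniformly on $\Theta_1$. The Donsker-Varadhan inequality thus shows that $F$ has a finite mean and that $t(F(g)-f_\theta(g))\le\rho+Ct^2$ for $|t|\le c$. Take $t=\pm\sqrt\rho$ and use $|f_\theta(y^{[J]})-\mu(\theta)|\le C/J$. The second claim follows from
\[
\KL(F\parallel f_{\theta'})=\KL(F\parallel f_\theta)+\KL(f_\theta\parallel f_{\theta'})+\inner{\theta-\theta'}{F(y)-\mu(\theta)}.
\]

By Jensen's inequality, any conditional expectation of a feasible density $q$ is feasible. This gives the first two claims of~\ref{f:E}. For every coupling and every $A>0$,
\[
|\mc E[Z]-\mc E[Z']|\le A\,\EE|Z-Z'|+\|Z-Z'\|_\infty\sup_q\EE[q\mathbf 1_{q>A}].
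\]
The supremum tends to zero as $A\to\infty$, because $\varphi$ is superlinear.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\theta_\circ$ be an interior point of $\Theta_0$ and let $e$ be a unit vector. Taking $F=f_{\theta_\circ}$ and $\theta=\theta_\circ\pm c\sqrt\rho\,e$ with a uniform sign gives a decoy of every degree. Hence $\omega_j(\rho)\ge c\rho$.

For a general decoy, put $\bar\theta=\EE\theta$, $\Delta=\theta-\bar\theta$ and $V=F(y^{[J]})$ with $J=\rho^{-1/2}$. The coordinates of $|\Delta|^{2m-2}\Delta$ are polynomials of degree at most $j$, so
\[
\EE\inner{V-\EE V}{|\Delta|^{2m-2}\Delta}=0.
\]
Strong convexity and Lemma~\ref{lem:facts}\ref{f:mean} give $\inner{V-\mu(\bar\theta)}\Delta\ge c|\Delta|^2-C\sqrt\rho\,|\Delta|$. For $m=1$ we may replace $\EE V$ by $\mu(\bar\theta)$, since $\EE\Delta=0$. This yields $\EE|\Delta|^2\le C\rho$, and therefore $|\EE V-\mu(\bar\theta)|\le C\sqrt\rho$. For general $m$ we now obtain $\EE|\Delta|^{2m}\le C\sqrt\rho\,\EE|\Delta|^{2m-1}$. H\"older's inequality finishes the proof.
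\end{proof}

The next proof uses Theorems~\ref{thm:upper} and~\ref{thm:lower}, whose proofs do not depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be a constant nonzero vector and let $Y\sim f_{\theta_\circ}$. The two values $w_0X=\theta_\circ\pm c\sqrt\rho\,e$ are both admissible and produce the same data. Every estimator therefore has risk at least $c\rho$.

For the upper bound in~\ref{main:stat}, run the estimator of Section~\ref{sec:upper} at a degree $j'$, with each $\mc Z_b$ replaced by the unrelaxed set of the vectors $(\inner v{x_i}^b)_i$ in $[-1,1]^N$. By the contraction inequality, the left side of Lemma~\ref{lem:rad} is then at most $Cb\sqrt{n/N}$. The proof of Theorem~\ref{thm:upper} gives the risk $C\omega_{j'}(\rho)$ for every fixed $j'$, as soon as $N/n\to\infty$. By Lemma~\ref{lem:moment} and Markov's inequality, mixtures of decoys of degree $j'$ satisfy $\PP(|\theta-\bar\theta_U|^2>4C\rho)\le2^{-j'}$. Lemma~\ref{lem:facts}\ref{f:E} then shows that $\omega_{j'}(\rho)\le5C\rho$ for large $j'$.

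Assertion~\ref{main:upper} is Theorem~\ref{thm:upper}, because $1\le j/2<\gamma$. For~\ref{main:lower}, take the supremum over mixtures in Theorem~\ref{thm:lower}. This gives $\omega_j(\rho/C_\gamma)\le C\limsup_n\Risk_{n,\alpha}(\wh w)+2\rho$. The last term is absorbed, because the risk is at least $c\rho$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

We use the matrix Khintchine inequality~\cite[Theorem~4.1.1]{tropp}. For fixed $d_1\times d_2$ matrices $X_i$, it states that
\begin{equation}\label{eq:khintchine}
\EE\Big\|\sum_i\xi_iX_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|,\Big\|\sum_iX_i^\top X_i\Big\|\Big\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
Let $\kappa=(n^{\max\{b,2\}/2}\log N/N)^{1/4}$. We may assume that $\kappa\le1$. Put $r=\lfloor b/2\rfloor$, $t_i=\inner v{x_i}$ and $u_i=t_i^r$. Iterating the constraints on $\pE$ gives $\pE[t_i^{2a}g^2]\le\pE[g^2]$ whenever $a+\deg g\le b$. In particular $\pE|t|^2\le N$, $\pE|u|^2\le N$ and $\pE|u|^4\le N^2$.

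Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\R^N$ onto the spans of the vectors $t$ and $u$, respectively, as $v$ varies. Their ranks are at most $n$ and $n^r$. Let $a_i$ and $g_i$ be their $i$th columns, and put $G_i=g_ig_i^\top$. Then $u_i=\inner{g_i}u$ identically in $v$, and $\sum_iG_i\preceq I$. Since the trace of a projection is its rank, all but $2\kappa N$ indices satisfy
\[
|a_i|^2\le\beta_1:=\frac n{\kappa N}\qquad\text{and}\qquad|g_i|^2\le\beta_2:=\frac{n^r}{\kappa N}.
\]
The other indices contribute at most $2\kappa$ to the bound, and we omit them from all sums below.

If $b$ is even, then $\sum_i\xi_it_i^b=u^\top(\sum_i\xi_iG_i)u$ and $\sum_iG_i^2\preceq\beta_2I$. By~\eqref{eq:khintchine}, the expected supremum of $|\pE\sum_i\xi_it_i^b|$ is at most $CN\sqrt{\beta_2\log N}\le CN\kappa$.

If $b$ is odd, then $\sum_i\xi_it_i^b=\inner t{\sum_i\xi_iu_i^2a_i}$. The Cauchy-Schwarz inequality for $\pE$ gives
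\begin{equation}\label{eq:cs}
\Big(\pE\sum_i\xi_it_i^b\Big)^2\le N\sum_{i,l}\xi_i\xi_l\,\Pi_{il}\,\pE[u_i^2u_l^2].
\end{equation}
The diagonal terms of the double sum have total absolute value at most $n$. We apply decoupling~\cite[Theorem~3.1.1]{decoupling} to the other terms and then restore the diagonal. The expected supremum of the double sum is then at most $Cn+C\,\EE\Gamma$, where
\[
\Gamma=\sup_{\pE}\Big|\pE\,(u\otimes u)^\top\Big(\sum_i\xi_iX_i\Big)(u\otimes u)\Big|,\qquad X_i=G_i\otimes A_i,\qquad A_i=\sum_l\xi'_l\,\Pi_{il}G_l,
\]
and $\xi'$ is an independent copy of $\xi$.

Condition on $\xi'$ and put $\Sigma=\|\sum_iA_i^2\|$. If $\Sigma=0$, then $\Gamma=0$. Otherwise let $\lambda=\beta_2\Sigma/N$ and $H=\lambda I+\sum_iX_i^2$. For every feasible $\pE$,
\[
\pE\,(u\otimes u)^\top H(u\otimes u)\le\lambda N^2+\beta_2\sum_i\pE\big[u_i^2|A_iu|^2\big]\le\lambda N^2+\beta_2\sum_i\pE|A_iu|^2\le2\lambda N^2 .
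\]
Because $H^{-1}\preceq\lambda^{-1}I$, the squares of the matrices $H^{-1/2}X_iH^{-1/2}$ sum to at most $\lambda^{-1}I$. Applying~\eqref{eq:khintchine} to these matrices yields
\[
\EE_\xi\Gamma\le CN^2\sqrt{\lambda\log N}=CN^{3/2}\sqrt{\beta_2\Sigma\log N}.
\]

It remains to bound $\Sigma$. The $A_i$ are blocks of the $N^2\times N$ matrix $\sum_l\xi'_l\,a_l\otimes G_l$, so $\sqrt\Sigma$ is at most the norm of that matrix. Its two variance matrices are $\sum_l|a_l|^2G_l^2$ and $\sum_la_la_l^\top\otimes G_l^2$. Both are at most $\beta_1\beta_2I$, because $a_la_l^\top\preceq\beta_1I$. Hence $\EE\sqrt\Sigma\le C\sqrt{\beta_1\beta_2\log N}$, and
\[
\EE\Gamma\le CN^{3/2}\sqrt{\beta_1}\,\beta_2\log N=C\kappa^{-3/2}n^{b/2}\log N\le CN\kappa^2 .
\]
Since also $n\le N\kappa^2$, the claim follows from~\eqref{eq:cs} and Jensen's inequality.
\end{proof}

The proof of Theorem~\ref{thm:upper} needs a stability property of the modulus. Let $\mc Q$ be the set of the polynomials $\inner e\theta^b$ with $|e|\le1/B$ and $0\le b\le j$. They span all polynomials of degree at most $j$.

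\begin{lemma}[Approximate decoys]\label{lem:approx}
For all large $J$ the following holds. Let $U$ take finitely many values and let $(\theta,F)\in\mc K_\rho$ be random. If
\begin{equation}\label{eq:approx}
\EE\,\big|\Cov\big(q(\theta),F(h_l)\,\big|\,U\big)\big|\le8/J\qquad\forall q\in\mc Q,\ l\le J,
\end{equation}
then $\|\theta-\bar\theta_U\|_{\mc E}^2\le\omega_j(\rho)+\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Suppose that there are counterexamples for arbitrarily large $J$. For each of them, let $\Lambda_J$ be the distribution of the conditional law $\pi$ of $(\theta,F)$ given $U$. The distributions on $\mc K_\rho$ form a compact metrizable space, so a subsequence of $\Lambda_J$ converges weakly to some $\Lambda$.

Each map $\pi\mapsto\Cov_\pi(q(\theta),F(h_l))$ is continuous. By~\eqref{eq:approx}, it vanishes on the support of $\Lambda$. Since the $h_l$ determine signed measures, this support consists of decoys.

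The law of $|\theta-\EE_\pi\theta|^2$ under $\pi$ also depends continuously on $\pi$. By Lemma~\ref{lem:facts}\ref{f:E}, the worst-case expectation of this variable is a continuous function of the mixing distribution. Its value at $\Lambda$ is therefore at least $\omega_j(\rho)+\rho$. But $\Lambda$ is a limit of finitely supported distributions on decoys, so this value is at most $\omega_j(\rho)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $J\ge\rho^{-1/2}$ such that Lemma~\ref{lem:approx} holds for both types of ambiguity. We will choose $\alpha_0\le\tau/10$ afterwards. Below, $o(1)$ denotes convergence to zero in probability, uniformly over instances.

\emph{Running time.} The quantity $N^{-1}\sum_{i,l}(h_l(y_i)-\wh h_{il})^2$ starts at or below $J$. Each update lowers it by at least $2\tau^2-\tau^2$, and clipping can only lower it further. There are thus at most $J/\tau^2$ updates. In orthonormal coordinates for the span of the vectors $(\inner v{x_i})_i$, all moments of $\pE$ are at most $N^b$, and the uniform distribution on the ball of radius $1/2$ is strictly feasible. The ellipsoid method therefore solves each semidefinite program to accuracy $\tau$ in polynomial time. It also solves the bounded convex problem of Step~3.

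\emph{The pools do not fit the noise.} Condition on the covariates and on the set $\mc I$ of indices drawn from $\PP$. With probability tending to one, $|\mc I|\ge(1-2\alpha)N$. Write $\theta_i=w_0x_i$, and $F_i=\PP_{Y|x_i}$ for $i\in\mc I$. We claim that for every fixed bounded function $g$ and every $u$, the final values $\wh h_i$ satisfy
\begin{equation}\label{eq:noise}
\sup_{z\in\mc Z}\Big|\frac1N\sum_{i\in\mc I}\big(g(y_i)-F_i(g)\big)\chi_u(\wh h_i)z_i\Big|=o(1).
\end{equation}
Indeed, if the updates used $z^1,\dots,z^a\in\mc Z$, then $\chi_u(\wh h_i)z_i=\Phi(z_i,z_i^1,\dots,z_i^a)$. The function $\Phi$ is Lipschitz, and it belongs to a finite list that depends only on $J$. The set $\mc Z$ does not depend on the responses. It therefore suffices to bound the supremum over all $z,z^1,\dots,z^a\in\mc Z$ for each fixed $\Phi$. After symmetrization we use the vector contraction inequality~\cite{maurer}, which states that
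\[
\EE\sup_\zeta\sum_i\xi_i\Phi_i(\zeta_i)\le\sqrt2\,L\,\EE\sup_\zeta\sum_{i,l}\xi_{il}\zeta_{il}
\]
for $L$-Lipschitz functions $\Phi_i$ of vectors $\zeta_i$. The expectation in~\eqref{eq:noise} is thus bounded by a constant, independent of $n$, times the sum of $N^{-1/2}$ and the bounds of Lemma~\ref{lem:rad} for $b\le j$. This proves the claim.

\emph{The pools are approximate decoys.} Draw $i$ uniformly from $\mc I$, draw $U=u$ with probability $\chi_u(\wh h_i)$, and set $(\theta,F)=(\theta_i,F_i)$. For $q\in\mc Q$, the vector $(q(\theta_i))_{i\le N}$ lies in $\mc Z$. At termination,~\eqref{eq:test} is at most $2\tau$ on all of $\mc Z$. Together with~\eqref{eq:noise}, this gives
\[
\big|\EE[(F(h_l)-\wh h_{il})q(\theta)\mathbf 1_{U=u}]\big|\le\frac{2\tau+2\alpha+o(1)}{1-2\alpha}\le3\tau
\]
with probability tending to one. On the event $U=u$ we have $|\wh h_{il}-u_l|\le1/J$, so
\[
\big|\EE[(F(h_l)-u_l)q(\theta)\mathbf 1_{U=u}]\big|\le3\tau+\PP(U=u)/J .
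\]
Apply this to $q$ and to the constant polynomial, and sum over $u$. The left side of~\eqref{eq:approx} is then at most $6\tau|\mc U|+2/J=8/J$. Lemmas~\ref{lem:approx} and~\ref{lem:moment} give $\|\theta-\bar\theta_U\|^2_{\mc E}\le C\omega_j(\rho)$.

\emph{The nominal parameters are accurate.} By~\eqref{eq:noise} for the coordinates of $y^{[J]}$,
\[
\EE\big|\bar y_U-\EE[F(y^{[J]})\,|\,U]\big|\le CJ\alpha+o(1).
\]
The map $\bar y_u\mapsto\wh\theta_u$ is $C$-Lipschitz by strong convexity, and it sends $\mu(\bar\theta_u)$ to $\bar\theta_u$. Lemma~\ref{lem:facts}\ref{f:mean} therefore gives
\[
|\wh\theta_U-\bar\theta_U|\le C\sqrt\rho+C\,\EE\big[|\theta-\bar\theta_U|\,\big|\,U\big]+e_U,\qquad0\le e_U\le2R,\qquad\EE e_U\le CJ\alpha+o(1).
\]
By Lemma~\ref{lem:facts}\ref{f:E}, we have $\|\wh\theta_U-\theta\|^2_{\mc E}\le C\omega_j(\rho)$ with probability tending to one, provided that $\alpha_0$ is small. Drawing $i$ from all $N$ indices changes the law of this bounded variable by at most $2\alpha$ in total variation. The same bound thus holds for the squared objective of Step~3 at $w_0$.

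\emph{Generalization.} By the triangle inequality, $\|(\wh w-w_0)X\|_{\mc E}^2\le C\omega_j(\rho)$ under the empirical distribution of the covariates. Let $Z=\min\{1,\|(\wh w-w_0)X\|_\infty^2\}$, where $\|\cdot\|_\infty$ is the maximum norm of $\R^p$. Each superlevel set of $Z$ is a union of at most $2p$ halfspaces, and such unions have VC dimension at most $Cn$. The empirical law of $Z$ is therefore within Kolmogorov distance $\alpha+o(1)$ of its law under $\PP_X$. For small $\alpha_0$, Lemma~\ref{lem:facts}\ref{f:E} gives $\mc E_{X\sim\PP_X}[Z]\le C\omega_j(\rho)$ with probability tending to one. Finally, $\KL(f_{w_0X}\parallel f_{[\wh wX]})\le CZ\le C$, so the exceptional event does not affect the limit.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Put $\eta=\sqrt{\rho/C_\gamma}$ and $\zeta=(\theta-\bar\theta_U)/(A\eta)$, where $A$ will be chosen large. By Lemma~\ref{lem:moment}, we have $\EE[|\zeta|^a\,|\,U]\le(C/A)^a$ for $a\le j$. Let $Z_L\in\R^p$ have independent coordinates, each equal to $L^{-1/2}$ times a sum of $L$ uniform signs.

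For each $u$ we define a linear functional $\mc L_u$ on the polynomials of degree at most $j$ in each of $p$ variables. On monomials of total degree above $j$, it is the standard Gaussian expectation. On the other monomials it is determined by the triangular system
\begin{equation}\label{eq:deconv}
\EE\big[\mc L_u\big(q(\zeta+\cdot)\big)\,\big|\,U=u\big]=\EE\,q(Z_L),\qquad\deg q\le j .
\end{equation}
As $A,L\to\infty$, the functional $\mc L_u$ converges to the Gaussian expectation, uniformly over all decoys and radii.

Let $\mc G\subset\R^p$ be the product grid built on the $j+1$ Gauss-Hermite nodes. Each of its Lagrange polynomials has a positive Gaussian expectation, namely its quadrature weight. By continuity, there are $A$ and $L_0>j$, independent of $\eta$, with the following property. If $L\ge L_0$ and the nodes in each coordinate are moved by at most $L^{-1/2}$, then $\mc L_u$ is positive on the Lagrange polynomials of the new product grid.

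Let $L\ge L_0$ be the least integer with $\sqrt L\ge2R/(A\eta)+\max_{\mc G}|\cdot|$. The coordinates of $Z_L$ range over a lattice of spacing $2L^{-1/2}$ in $[-\sqrt L,\sqrt L]$. Given $(U,\theta,F,Y)$, round the grid $\zeta+\mc G$ coordinatewise to this lattice. Draw a point $z$ of the rounded grid, giving the point with Lagrange polynomial $\ell$ the probability $\mc L_U(\ell(\zeta+\cdot))$. These numbers are positive and sum to one. For $\deg q\le j$, interpolation gives
\[
\EE[q(z)\,|\,U,\theta,F,Y]=\mc L_U\big(q(\zeta+\cdot)\big).
\]
For fixed $U$, the right side is a polynomial of degree at most $j$ in $\theta$. The decoy property and~\eqref{eq:deconv} therefore imply $\EE[q(z)\,|\,U,Y]=\EE\,q(Z_L)$.

Let $D=pL$. Given $z$, draw $\sigma$ uniformly from the $p\times L$ sign arrays whose row sums equal $\sqrt L\,z$. By symmetry, the conditional mean of a product of $a$ distinct entries of $\sigma$ is a polynomial of degree at most $a$ in $z$. For $1\le a\le j$, its mean given $(U,Y)$ is thus the same as for a uniform array, namely zero. This proves~(i).

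Define $M$ by $M\sigma=A\eta z$. Then $|\theta^\sharp-\theta|=A\eta|z-\zeta|\le C_j\eta$. Assertion~(ii) follows from Lemma~\ref{lem:facts}\ref{f:mean} when $C_\gamma$ is large. By the choice of $L$, we have $A\eta\sqrt L\le2R+C_j\eta\le3R$. Hence $|\bar\theta_u+M\sigma'|\le R+3\sqrt p\,R\le B$, which is~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Let $U$ take $n_0$ values, set $k=\lfloor(n-n_0-1)/D\rfloor$, and fix $v\in\{\pm1\}^k$. Draw $(U,\sigma)$ as in Proposition~\ref{prop:embed}. Independently draw distinct uniform indices $I_1,\dots,I_D\le k$ and a uniform tag $t\in\{1,\dots,N^3\}$. With $\lambda_d=\sigma_dv_{I_d}$, the covariate is
\[
X=(\lambda_1e_{I_1},\dots,\lambda_De_{I_D},e_U,t),
\]
padded with zeros, where the $e$'s are standard basis vectors. Since $\sigma_d=\inner v{\lambda_de_{I_d}}$, there is a matrix $w_0$ with $w_0X=\bar\theta_U+M\sigma=\theta^\sharp$.

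The tag ensures that each conditional distribution is a single admissible $F$ and not a mixture. For every $(u,\sigma,t)$ of positive probability, draw $F_{u,\sigma,t}$ independently from the conditional law of $F$ given $(U,\sigma)$. Under $\PP$, let $Y\sim F_{U,\sigma,t}$. Under $\PP'$, let $(U,Y)$ have its law from Proposition~\ref{prop:embed}, and form $X$ from an independent uniform $\sigma$. For almost every table $(F_{u,\sigma,t})$, this is a valid instance. Neither $w_0$ nor $\PP_X$ depends on the table.

\emph{Simulation from clauses.} The $j$-wise uniform distributions on $\{\pm1\}^D$ form a polytope. Let $Q$ be the product of all its vertices. This distribution is $j$-wise uniform, and it is not uniform because $D>j$.

Given a $Q^\alpha$-clause planted at $v$, draw $(U,Y)$ and $t$. Write the law of $\sigma$ given $(U,Y)$ as a mixture of vertices, and draw a vertex from this mixture. Keep the $D$ indices and signs of the clause that belong to this vertex, and use them to form $X$. The $N$ tags are distinct except with probability at most $1/N$. Hence $N$ simulated observations are within total variation distance $1/N$ of a sample from $(1-\alpha)\PP+\alpha\PP'$ with a random table. The expected loss of $\wh w$ on simulated data is thus at most $\Risk_{n,\alpha}(\wh w)+C/N$, for every $v$.

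\emph{A small risk forces dependence on $\sigma$.} For every $u$ and every $\sigma\in\{\pm1\}^D$, let $a(u,\sigma)$ be the average of $[\wh wX]$ over the indices and the tag. Put $\Omega=\max_{u,\sigma,\sigma'}|a(u,\sigma)-a(u,\sigma')|$. Since $\EE[\theta^\sharp\,|\,U]=\bar\theta_U$, Lemma~\ref{lem:facts}\ref{f:E} gives $\|\theta^\sharp-\bar\theta_U\|_{\mc E}\le2\|\theta^\sharp-g(U)\|_{\mc E}$ for every function $g$. Applying the same lemma once more,
\[
\big\|\theta^\sharp-[\wh wX]\big\|_{\mc E}\ge\|\theta^\sharp-a(U,\sigma)\|_{\mc E}\ge\tfrac12\big(\|\theta-\bar\theta_U\|_{\mc E}-\sqrt\rho\big)-\Omega .
\]
If $\liminf_n\min_v\EE\Omega=0$, the theorem follows from Lemma~\ref{lem:facts}\ref{f:kl}. Suppose instead that $\EE\Omega\ge\delta>0$ for all $v$ and all large $n$.

\emph{Dependence on $\sigma$ gives a test.} Choose uniformly at random a slot $d$, a value $u$, a tag, a coordinate of $\R^p$, and distinct indices and signs for the other $D-1$ slots. Let $x^{i,\pm}$ be the resulting covariate with $\pm e_i$ in slot $d$. Define $\psi\in[-1,1]^k$ by letting $\psi_i$ be the chosen coordinate of
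\[
\big([\wh wx^{i,+}]-[\wh wx^{i,-}]\big)/(2R).
\]
Some $u$ and some $\sigma,\sigma'$ that differ in a single slot satisfy $|a(u,\sigma)-a(u,\sigma')|\ge\Omega/D$. With a probability that does not depend on $n$, we choose this $u$, this slot, the largest coordinate of this difference, and signs in the other slots that agree with $\sigma$. Conditionally on these choices, the mean of $2R\inner\psi v/k$ equals that coordinate, up to its sign and an error $O(1/k)$ from repeated indices. Consequently there is a $\delta'>0$, independent of $n$ and $v$, such that $|\inner\psi v|\ge\delta'k$ with probability at least $\delta'$.

Choose a nonempty set $\mc D$ of coordinates of $Q$ with $\beta=\EE_Q\prod_{d\in\mc D}\sigma_d\ne0$. On a fresh clause, the statistic $\prod_{d\in\mc D}\lambda_d\psi_{I_d}$ has mean
\[
(1-\alpha)\,\beta\,\big(\inner\psi v/k\big)^{|\mc D|}+O(1/k)
\]
in the planted case, and mean zero in the uniform case. We estimate this mean from $N$ fresh clauses and repeat the whole procedure a constant number of times. This distinguishes the two cases with probability $2/3$, in polynomial time and from $O(k^\gamma)$ clauses. Since $\gamma<(j+1)/2$, it contradicts Conjecture~\ref{conj}.

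\emph{Statistical queries.} Let $\alpha=0$. We use~\cite[Theorem~1.2]{fpv}. For a $j$-wise uniform $Q$ and any $a>1$, it shows that distinguishing the two cases takes at least a constant times $a$ queries to the oracle $\mathrm{VSTAT}\big((k/\log a)^{j+1}\big)$. Here $\mathrm{VSTAT}(T)$ returns a mean $\mathsf p\in[0,1]$ with error at most $\max\{1/T,\sqrt{\mathsf p(1-\mathsf p)/T}\}$. Because $2\gamma<j+1$, polynomially many queries to $\mathrm{VSTAT}(N^2)$ do not suffice.

A query about a simulated observation is a query about a clause, and $\mathrm{VSTAT}(N^2)$ answers it within $1/(2N)$. The simulated run is independent of the table. By Hoeffding's inequality over the $N^3$ tags, the mean of each query under $\PP$ is within $1/(2N)$ of its simulated mean, except with probability $2e^{-N/2}$. With probability tending to one, all answers are therefore valid for the instance. The final statistic is also a query. The argument above then contradicts the cited theorem.
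\end{proof}

\section{Proofs of Section~\ref{sec:values}}\label{app:values}

For the lower bounds on $\omega_j$, we translate the natural parameter so that $0$ is an interior point of $\Theta_0$. We fix a small radius $r_0=c$ and put $\eta=c_j\sqrt\rho$. Let $\mc T$ be the set of the $t\in\{0,\dots,j\}^p$ with $t_1+\dots+t_p\le j$. Interpolation on $\mc T$ by polynomials of degree at most $j$ exists and is unique. We call a distribution $F$ \emph{central} if $(\eta t,F)\in\mc K_\rho$ for all $t\in\mc T$.

\begin{lemma}[Construction of decoys]\label{lem:build}
Let $\pi_0$ be a distribution on central distributions and let $\pi_1$ be a distribution on $\mc K_\rho$. Suppose that for each monomial $q$ of degree at most $j$ there is a function $g_q$ such that
\[
\int q(\theta/\eta)\,F\,\mathrm d\pi_1=\int g_q(F)\,F\,\mathrm d\pi_0\qquad\text{and}\qquad|g_q|\le A .
\]
Then there is a decoy $\pi\ge(c_j/A)\pi_1$ of degree $j$ with $|\EE_\pi\theta|\le j\eta$.
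\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
Extend $q\mapsto g_q$ linearly, and let $\ell_t$ be the Lagrange polynomials of $\mc T$. For $\delta=c_j/A$, the measure
\[
\pi=\delta\pi_1+\sum_{t\in\mc T}\mathrm{Dirac}_{\eta t}\otimes\big(|\mc T|^{-1}-\delta g_{\ell_t}\big)\pi_0
\]
is nonnegative. For $\deg q\le j$ we have $q=\sum_tq(t)\ell_t$, so the terms containing $\delta$ cancel in
\[
\int q(\theta/\eta)\,F\,\mathrm d\pi=\Big(|\mc T|^{-1}\sum_{t\in\mc T}q(t)\Big)\int F\,\mathrm d\pi_0 .
\]
Taking $q=1$ shows that $\pi$ has mass one and that $Y$ has the law $\int F\,\mathrm d\pi_0$. The identity is then the decoy property. Taking $q$ linear bounds the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take a parametric decoy with $F=f_{\theta'}$ and mean $\bar\theta$. By Lemma~\ref{lem:facts}\ref{f:kl}, we have $|\theta-\theta'|\le\kappa:=C\sqrt\rho$. The decoy property in degree one and continuity in $y$ give
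\begin{equation}\label{eq:laplace}
\EE\big[(\theta-\bar\theta)\,e^{\inner{\theta'}y-\Psi(\theta')}\big]=0\qquad\forall y\in S .
\end{equation}
If $S$ is a uniqueness set, then $\EE[\theta\,|\,\theta']=\bar\theta$. Hence $|\theta'-\bar\theta|\le\kappa$ and $|\theta-\bar\theta|\le2\kappa$ almost surely. This proves~(i).

Now let $p=1$, and suppose that the sum in~\eqref{eq:muntz} diverges. The Laplace transform of a compactly supported measure is entire. After multiplication by an exponential, it is bounded on the right half-plane, and likewise on the left. If it is nonzero, its real zeros have no finite accumulation point, and they satisfy $\sum1/(1+|y|)<\infty$ by the Blaschke condition. So $S$ is a uniqueness set.

Suppose next that $S$ is unbounded on both sides, and that $\theta'>\bar\theta+\kappa$ with positive probability. The integrand in~\eqref{eq:laplace} is positive on this event, and it is negative only where $\theta'<\bar\theta+\kappa$. Dividing by $e^{(\bar\theta+\kappa)y}$ and letting $y\to\infty$ in $S$ gives a contradiction. The other side is symmetric, so again $|\theta-\bar\theta|\le2\kappa$.

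Finally, suppose that~\eqref{eq:muntz} fails. After a reflection, $S=\{y_0<y_1<\cdots\}$, and the exponents $\lambda_i=y_i-y_0$ satisfy $\sum_{i\ge1}1/\lambda_i<\infty$. For such exponents and any $a\in(0,1)$, the Remez inequality for M\"untz spaces~\cite{borwein} bounds $\sup_{[0,a]}|g|$ by a constant times $\sup_{[a,1]}|g|$, for all $g$ in the span of the $x^{\lambda_i}$.

Substitute $x=e^{\theta-\eta}$. On the span of the functions $e^{\theta\lambda_i}$, evaluation at $\theta=-r_0$ is then a bounded functional for the supremum norm on $[0,\eta]$. By the Hahn-Banach and Riesz theorems, and after absorbing the normalizing factors, there is a finite signed measure $\Gamma$ on $[0,\eta]$ with $f_{-r_0}=\int f_\theta\,\Gamma(\mathrm d\theta)$.

Apply Lemma~\ref{lem:build} with $\pi_1$ the point mass at $(-r_0,f_{-r_0})$ and $\pi_0$ the law of $f_\theta$ under the normalized measure $|\Gamma|$. We obtain a decoy in which $|\theta-\bar\theta|\ge r_0/2$ with some probability $\delta>0$. The KL ball of radius $\log(1/\delta)$ contains the conditional law on this event. For this ball, $\omega_j(\rho)\ge r_0^2/4$.
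\end{proof}

Theorem~\ref{thm:index} follows from matching upper and lower bounds on the tails of decoys.

\begin{lemma}[Tails of decoys]\label{lem:tails}
In each of the three cases of Theorem~\ref{thm:index}, the following hold for $\rho\le c_j$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Every decoy of degree $j$ satisfies $\EE|\theta-\EE\theta|^{2m}\le C_j\rho^m$.
\item If $T\ge C_j$ and $r:=T\eta\le r_0$, then some decoy of degree $j$ satisfies
\[
\PP\big(|\theta-\EE\theta|\ge r/2\big)\ge\frac{c_j}{T^{2m}(1+\eta T^2)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
In the nonparametric case,~(i) is Lemma~\ref{lem:moment}. In the parametric cases, write $F=f_{\theta'}$, $\bar\theta=\EE\theta$, $\Delta=\theta-\bar\theta$ and $\Delta'=\theta'-\bar\theta$. We construct a bounded function $h$ such that $F(h)=g\cdot(\Delta')^a$ with $c_j\le g\le C_j$.

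If $S=\{y_0,\dots,y_s\}$, take $a=s$ and
\[
h(y_i)=\Big(f_{\bar\theta}(\{y_i\})\prod_{l\ne i}(y_i-y_l)\Big)^{-1}.
\]
Then $F(h)$ is $e^{\Psi(\bar\theta)-\Psi(\theta')}$ times the divided difference of $y\mapsto e^{\Delta'y}$ on $S$. This divided difference equals $(\Delta')^se^{\Delta'y}/s!$ for some $y$ in the convex hull of $S$.

In the von Mises case, identify $\R^2$ with $\mathbb C$, and take $a=j$ and $h(y)=y^je^{-\inner{\bar\theta}y}$. Then $F(h)$ is a constant multiple of $e^{-\Psi(\theta')}I_j(|\Delta'|)\,(\Delta'/|\Delta'|)^j$, where $I_j$ is the modified Bessel function. The ratio $I_j(r)/r^j$ is continuous and positive.

In both cases $b=2m-a$ lies between $1$ and $j$. The decoy property gives
\[
\EE\big[F(h)\overline\Delta^{\,b}\big]=\EE[F(h)]\,\EE\big[\overline\Delta^{\,b}\big],
\]
where $\overline\Delta$ is the complex conjugate. Put $V=|\Delta|+\sqrt\rho$. Since $|\Delta'-\Delta|\le C\sqrt\rho$, the real part of the left side is at least $c_j\EE V^{2m}-C_j\rho^m$. By log-convexity of moments, the modulus of the right side is at most $C_j\EE V^a\,\EE V^b\le C_j\EE V\,\EE V^{2m-1}$. Lemma~\ref{lem:moment} gives $\EE V\le C\sqrt\rho$, and~(i) follows from Young's inequality.

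For~(ii), it suffices to verify the hypothesis of Lemma~\ref{lem:build} with $A=C_jT^{2m}(1+\eta T^2)$, for some $\pi_1$ under which $|\theta|=r$.

\emph{Nonparametric ambiguity.} Write $f_{\pm r}$ for the members of the family at $\pm re_1$, and let $\pi_1$ be uniform on the two pairs $(\pm re_1,f_{\pm r})$. Let $\pi_0$ be uniform on the four distributions
\[
f_0,\qquad F_\pm=f_0+\frac{f_{\pm r}-f_0}T,\qquad F_*=f_0+\frac{(f_r+f_{-r})/2-f_0}{1+\eta T^2}.
\]
For $\theta,\theta'$ near $0$, the map $\theta'\mapsto\mathrm df_{\theta'}/\mathrm df_\theta\in L^2(f_\theta)$ has bounded first and second derivatives. Moreover, $r/T=\eta$ and $r^2/(1+\eta T^2)\le\eta$. Each of the four distributions thus has $\chi^2$-divergence at most $C_j\eta^2$ from $f_\theta$ when $|\theta|\le j\eta$. They are therefore central.

We must represent the measures $T^a(f_r+(-1)^af_{-r})/2$ for $a\le j$. For odd $a$, this measure equals $T^{a+1}(F_+-F_-)/2$, and $a+1\le2m$. For even $a$, it is a combination of $f_0$ and $F_*$ with coefficients at most $T^a(1+\eta T^2)$ in absolute value, and $a\le2m$.

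\emph{Finite support.} Keep the same $\pi_1$, and let $\pi_0$ be uniform on the central distributions $f_0,f_\eta,\dots,f_{s\eta}$. View $f_\theta$ as a vector in $\R^{s+1}$. Its $i$th derivative at $0$ is $f_0$ times a monic polynomial of degree $i$ in $y$, so the derivatives of orders $0,\dots,s$ form a basis. For small $\eta$, the divided differences $d_i$ of $f_\theta$ at $0,\eta,\dots,i\eta$ thus form a uniformly well-conditioned basis. Each $d_i$ is a combination of $f_0,\dots,f_{s\eta}$ with coefficients $O(\eta^{-i})$.

Newton's interpolation formula reads
\[
f_{\pm r}=\sum_{i=0}^sd_i\prod_{l<i}(\pm r-l\eta)+O(r^{s+1}).
\]
Expand the remainder in the basis $(d_i)$. In coordinates with respect to $f_0,\dots,f_{s\eta}$, we find
\[
f_{\pm r}=(\pm T)^s\,\eta^sd_s+O\big(T^{s-1}+rT^s\big),\qquad\eta^sd_s=O(1).
\]
If $a+s$ is even, then $T^a(f_r+(-1)^af_{-r})/2$ has coordinates $O(T^{a+s})$, and $a+s\le2m$. If $a+s$ is odd, the leading terms cancel. The coordinates are then $O(T^{a+s-1}(1+\eta T^2))$, and $a+s-1\le2m$.

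\emph{Von Mises family.} Let $\pi_1$ be the law of $(\theta,f_\theta)$ with $\theta=re^{\mathrm i\vartheta}$, and let $\pi_0$ be the law of $f_\theta$ with $\theta=\eta e^{\mathrm i\vartheta}$. In both cases we give the angle $\vartheta$ a density proportional to $e^{\Psi(\theta)}$. For an integer $a$, the measure $\int e^{\mathrm ia\vartheta}F\,\mathrm d\pi_1$ then equals $I_{|a|}(r)\,y^af_0(\mathrm dy)$, up to a factor between $c$ and $C$. The same holds for $\pi_0$ with $\eta$ in place of $r$. The first measure is therefore a multiple of the second, with a factor of at most $C_jT^{|a|}$ for $|a|\le j$. On the circle of radius $r$, a monomial $q(\theta/\eta)$ of degree at most $j$ is a trigonometric polynomial of degree at most $j$, with coefficients at most $T^j$. The hypothesis thus holds with $A=C_jT^{2j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For a mixture of decoys, put $Z=|\theta-\bar\theta_U|^2$. Then $Z\le C$, and $\EE Z^m\le C_j\rho^m$ by Lemma~\ref{lem:tails}(i).

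Consider first the ratio ball. H\"older's inequality gives $\EE[qZ]\le K^{1/m}(\EE Z^m)^{1/m}$, which is the upper bound. For the lower bound, take $T=(c_jK/2)^{1/(2m)}$, with the constant $c_j$ of Lemma~\ref{lem:tails}(ii). If $T$ is below the threshold of that lemma, then $K\le C_j$, and the bound $\omega_j(\rho)\ge c\rho$ suffices. Otherwise, we have $\eta T^2\le1$ and $T\eta\le r_0$ for small $\rho$. The lemma then gives an event of probability at least $1/K$ on which $Z\ge T^2\eta^2/4$. The ratio ball contains the conditional law on this event, so $\omega_j(\rho)\ge c_jK^{1/m}\rho$.

Consider now the KL ball, and let $G=\{Z>\sqrt\rho\}$. For small $\rho$, Markov's inequality gives $\PP(G)\le\rho^{m/3}$. With $t=(m/6)\log(1/\rho)$, the Donsker-Varadhan inequality shows that every feasible $q$ satisfies
\[
t\,\EE[q\mathbf 1_G]\le\eps+\log\big(1+\PP(G)e^t\big)\le\eps+\rho^{m/6}.
\]
Hence $\mc E[Z]\le\sqrt\rho+C(\eps+\rho^{m/6})/t$, which gives the upper bound for small $\rho$.

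For the lower bound, apply Lemma~\ref{lem:tails}(ii) with $r=r_0$. For small $\rho$, the event $G'=\{Z\ge r_0^2/4\}$ has probability at least $c_j\rho^{m+1/2}\ge\rho^{2m}$. Put $\lambda=\eps/(2m\log(1/\rho))\le1$. By convexity, the distribution $(1-\lambda)\PP+\lambda\PP(\cdot\,|\,G')$ has divergence at most $\lambda\log(1/\PP(G'))\le\eps$ from $\PP$. Therefore $\omega_j(\rho)\ge\lambda r_0^2/4$.
\end{proof}

\end{document}
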